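# Over-parametrization is necessary for two-layer physics-informed neural networks with small fixed biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a two-layer ReLU³ physics-informed neural network must be to fit a smooth source of Poisson's equation at $N$ random points, when only its hidden weights are trained. Zeng and Gu proposed that a width independent of $N$ suffices if an initialization exponent $\kappa$ exceeds 1. We show that in this range the width must grow polynomially with $N$, for every training algorithm and every $C^3$ source outside an explicit finite-dimensional space. The required width is at most polylogarithmic for $\kappa<1$, lies between two sublinear powers of $N$ for $1<\kappa<2$, and is $N$ up to a logarithmic factor for $\kappa\ge2$. For $\kappa>1$, a small training loss at width $m$ also forces an expected loss of order at least $N/(m\log N)$. A construction shows that this trade-off is sharp up to logarithms.

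## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residual at $N$ sample points (Raissi et al., 2019). Many convergence proofs for two-layer PINNs let the width $m$ grow like a power of $N$ (Gao et al., 2023; Jin and Wu, 2025). This is called over-parametrization. Since source terms are usually smooth, one may hope that it is an artefact of the proofs. Nießen and Müller (2025) have indeed removed it for smooth activations and projected gradient descent.

Zeng and Gu (2025) study this question for ReLU³ networks and Poisson's equation on the unit ball. They draw the output weights at scale $m^{-\alpha}$ and the hidden weights and biases at scale $m^{-\beta}$. Only the hidden weights are trained, by stochastic gradient descent (SGD). Assuming that
$$\kappa:=\alpha+3\beta>1$$
and that the iterates stay bounded, they conclude that a width independent of $N$ brings the training and expected losses down to $O(\epsilon)$. However, their width threshold involves a norm of the source that itself grows with $m$ (Remark 2.1). It therefore does not determine the width needed for a fixed source.

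Several negative results are related. Networks without biases are homogeneous and hence not universal (Steinwart, 2019), and gradient descent started from zero biases can be inconsistent (Holzmüller and Steinwart, 2022). But failure to approximate need not prevent a PINN from fitting its samples. Doumèche et al. (2023) construct tanh PINNs of width four whose training loss tends to zero on any sample while their expected loss diverges. Trade-offs between size and fit are known for noisy labels (Bubeck and Sellke, 2021; Ghosh and Belkin, 2022). We know of no earlier lower bound, growing with $N$, on the width of a PINN that fits one fixed smooth source.

### 1.1 Our contributions

We work in the model of Zeng and Gu in dimension $d\ge2$. The lower bounds hold for all hidden weights, however large, and so for every algorithm. They apply to every $C^3$ source outside an explicit space of cubic polynomials. That exception is necessary (Remark 3.1).

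First, we bound the width at which the training loss can fall below a small constant (Theorem 3.7). Up to constants, and for widths above a fixed $m_0$, the result is as follows.

| Range | Necessary width | Sufficient width |
|---|---|---|
| $\kappa<1$ | | $(\log N)^{O(1)}$ |
| $1<\kappa<2$ | $(N/\log N)^{1/(53-26\kappa)}$ | $N^{1/(9-4\kappa)+o(1)}$ |
| $\kappa\ge2$ | $N/\log N$ | $N\log N$ |

Thus polynomial growth sets in at $\kappa=1$, and nearly linear growth sets in at $\kappa=2$. The exact exponent between these two thresholds remains open.

Second, we prove that for $\kappa>1$, with high probability, all hidden weights satisfy
$$\text{training loss}+\frac{m\log N}{N}\cdot\text{expected loss}\ \ge\ c>0$$
(Theorem 4.1). At all the sufficient widths listed for $\kappa>1$, the smallest expected loss compatible with a small training loss is $1+N/m$, up to logarithms (Theorem 4.2). Under the boundedness assumption of Zeng and Gu, width $\Omega(N/\log N)$ is necessary for every $\kappa>1$ (Corollary 4.3).

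The proofs rest on the quantity $\sum_i|a_i||b_i|^3$, which training does not change. When it is small, the network is nearly a cubic polynomial along each ray from the origin. Its Laplacian can then follow the source only by hiding compensating spikes between the samples. We construct such spikes and bound how thin they can be.

### 1.2 Organization of the paper

Section 2 describes the model and the tools. Section 3 treats the training loss, and Section 4 the expected loss. Section 5 applies the results to the example of Zeng and Gu. Section 6 lists open questions. Three technical lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Fix $d\ge2$. Let $\Gamma$ be the closed unit ball of $\mathbb R^d$, $\mu$ its uniform probability measure, and $\|\cdot\|_p$ the norm of $L^p(\mu)$. We write $|\cdot|$ for Euclidean norm, volume or cardinality, and $\mathcal P_k$ for the polynomials of degree at most $k$. The space $\mathcal P_k$ is spanned by the powers $(u\cdot x)^i$ with $|u|=1$ and $i\le k$.

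Positive constants $c,C$ may depend on $d,\kappa,f$ and the fixed parameters of a statement. They never depend on $m$, $N$ or the network. We assume $N\ge2$.

For a fixed unit vector $\omega$ and a uniformly random one, respectively,
$$\mu\{x:|\omega\cdot x-s|\le t\}\le Ct,\qquad \mathbb P_\omega\{|\omega\cdot x|\le t\}\le Ct/|x|.\tag{2.1}$$

### 2.2 Problem and PINN model

Consider $\Delta u=f$ in $\Gamma$ with $u=0$ on $\partial\Gamma$. Let $\sigma(t)=\max(t,0)^3$. The approximate solution is $(|x|^2-1)\tilde\phi(x;W)$, where
$$\tilde\phi(x;W)=\sum_{i=1}^m a_i\sigma(w_i\cdot x+b_i).$$
The parameters $a_i\sim\mathcal U(-m^{-\alpha},m^{-\alpha})$ and $b_i\sim\mathcal U(-m^{-\beta},m^{-\beta})$, with $\alpha,\beta\ge0$, are independent and remain fixed. The matrix $W=[w_1\ \dots\ w_m]$ is arbitrary. The learner is $\psi=\mathcal A\tilde\phi$, where
$$\mathcal Av:=\Delta\big((|x|^2-1)v\big)=(|x|^2-1)\Delta v+4x\cdot\nabla v+2dv.$$
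For $|\omega|=1$ and $y=\omega\cdot x-s$,
$$\mathcal A[\sigma(y)]=\mathcal A[y^3]\,\mathbb I_{y\ge0},\qquad \mathcal A[y^3]=6(|x|^2-1)y+12(\omega\cdot x)y^2+2dy^3.\tag{2.2}$$

The points of $X=(x_1,\dots,x_N)$ are drawn independently from $\mu$, and independently of the initialization. Put
$$e_v=\mathcal Av-f,\qquad \mathcal L_X(v)=\frac1N\sum_{n=1}^Ne_v(x_n)^2,\qquad \mathcal L_\mu(v)=\|e_v\|_2^2.$$
For $v=\tilde\phi(\cdot;W)$, we write the training loss as $\mathcal L_X(W)$ and the expected loss as $\mathcal L_\mu(W)$.

### 2.3 Classes of functions

A *network* is a finite sum $v=\sum_ja_j\sigma(w_j\cdot x+b_j)$ with arbitrary parameters. Its *size* is the number of terms, and its *budget* is $\sum_j|a_j||b_j|^3$. Let $\mathcal N(m,B)$ be the class of networks of size at most $m$ and budget at most $B$. For every $W$,
$$\tilde\phi(\cdot;W)\in\mathcal N(m,m^{1-\kappa}),\qquad \tilde\phi(0;W)=\gamma:=\sum_ia_i\sigma(b_i).\tag{2.3}$$
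If all $w_j\ne0$, we can write $v=\sum_jc_j\sigma(\omega_j\cdot x-s_j)$ with $|\omega_j|=1$. The budget is then $\sum_j|c_j||s_j|^3$. We call $v$ *$R$-bounded* if all $|c_j|\le R$ and all $|s_j|\le2$.

The operator $\mathcal A$ maps $\mathcal P_k$ into itself and is injective by the maximum principle. It is therefore a bijection of $\mathcal P_k$. Define
$$\mathcal E=\{\mathcal AQ:\ Q\in\mathcal P_3,\ Q(0)=0\}.$$
We call $f$ *generic* if $f\in C^3(\Gamma)\setminus\mathcal E$. In particular, every polynomial of degree at least four is generic.

**Remark 2.1.** The norm $\|\cdot\|_{\mathcal F}$ of Zeng and Gu depends on $m$. As shown in their proof of Theorem 3.3, it satisfies $\|f\|_\infty\le Cm^{-\alpha-2\beta}\|f\|_{\mathcal F}$ with $C=C(d)$. Their Theorem 3.4 assumes $m^{2\alpha+4\beta}\ge\|f\|_{\mathcal F}^2/\epsilon$. Together these inequalities force $\|f\|_\infty^2=O(\epsilon)$. Their theorem thus does not apply to a fixed nonzero source as $\epsilon\to0$, and our lower bounds do not formally contradict it.

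### 2.4 Polynomial and probabilistic tools

**Lemma 2.1** (Remez inequality; Brudnyi and Ganzburg, 1973). *Let $V\subset\mathbb R^k$ be a convex body, and let $U\subset V$ have positive volume. Every polynomial $p$ of degree at most $j$ satisfies $\sup_V|p|\le(4k|V|/|U|)^j\sup_U|p|$.*

**Lemma 2.2** (Lueker, 1998, Corollary 2.5, in the form given by Pensia et al., 2020). *Let $0<\vartheta<1$, and let $Y_1,\dots,Y_n$ be independent and uniform on $[-1,1]$, with $n\ge C\log(2/\vartheta)$. With probability at least $1-\vartheta$, every number in $[-1/2,1/2]$ is within $\vartheta$ of a subset sum of the $Y_i$.*

The next two lemmas are proved in Appendix A. The second adapts the subset-sum argument that Pensia et al. (2020) used for pruning.

**Lemma 2.3.** *With probability at least $1-N^{-m}$ over $X$, every network $v$ of size at most $m$ and every $t\ge0$ satisfy*
$$\mu\{|e_v|>t\}\le\frac2N\big|\{n:|e_v(x_n)|>t\}\big|+\Delta_N,\qquad \Delta_N:=\frac{Cm\log N}{N}.\tag{2.4}$$

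**Lemma 2.4.** *For each $A\ge1$ there is $C_A$ such that, for $m\le N^2$, the following holds with probability at least $1-1/N$ over the initialization. Let $v$ be any $N^A$-bounded network of size at most $m/(C_A\log N)$ and budget at most $m^{1-\kappa}/(C_A\log N)$. Then some $W$ satisfies*
$$\big\|\psi(\cdot;W)-\mathcal A[v-v(0)+\gamma]\big\|_\infty\le1/N.$$

Both $|v(0)|$ and $|\gamma|$ are bounded by the corresponding budgets. Hence this $W$ also satisfies
$$\|\psi(\cdot;W)-\mathcal Av\|_\infty\le Cm^{1-\kappa}+1/N.\tag{2.5}$$

## 3 Optimization Analysis

We first show that networks of small budget approximate the source outside a thin set (Theorem 3.1). We then show that the set carrying the error cannot be too thin (Theorem 3.6). These results give the two sides of Theorem 3.7.

### 3.1 Approximation

The cubic B-spline
$$S(t)=\frac14\sum_{j=0}^4(-1)^j\binom4j\sigma(t+2-j)$$
is supported in $[-2,2]$ and has $S(0)=1$ and $S''(0)=-3$. For $G\in C_c^\infty(\mathbb R)$, consider Schoenberg's spline approximation
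$$\mathcal S_nG(t)=\frac23\sum_{a\in\mathbb Z}G(a/n)S(nt-a)=\sum_a\gamma_a\sigma(t-a/n).$$
It has $O(n)$ terms. Its knots and its support lie within $2/n$ of the support of $G$. Each $\gamma_a$ is $n^3/6$ times a fourth difference of $G$. Also, $(\mathcal S_nG)''$ is the piecewise linear interpolant of the central second difference quotients of $G$. Therefore
$$\sum_a|\gamma_a|\le C_G,\qquad\|G-\mathcal S_nG\|_{C^2(\mathbb R)}\le C_Gn^{-2}.\tag{3.1}$$

The following construction combines back-projection, as in tomography, with a Littlewood–Paley telescoping sum.

**Theorem 3.1.** *Let $f\in C(\Gamma)$ and $\epsilon,\varsigma\in(0,1)$. There are $C,h_0>0$ with the following property. Let $0<h\le h_0$, let $\eta=2^{-J}$ for an integer $J\ge1$, and put $\rho=1/(h\eta)$. Then there are a $C\rho^3$-bounded network*
$$v\in\mathcal N\big(Ch^{-1}\eta^{-1/4}\rho^\varsigma,\ Ch\rho^\varsigma\big)$$
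*and a set $E\subset\Gamma$ such that*
$$\mu(E)\le C\eta,\qquad\|e_v\mathbb I_{\Gamma\setminus E}\|_2\le\epsilon,\qquad\|\mathcal Av\|_2^2\le C/\eta.$$

*Proof. Step 1: a smooth function with spikes.* Let $p_d$ be the density at zero of one coordinate of a uniform unit vector. The weight $(|x|^2-1)|x|$ is bounded and almost everywhere nonzero, so its polynomial multiples are dense in $L^2(\mu)$. Hence there is a polynomial $P$, divisible by $|x|^2$, such that
$$F:=p_d(|x|^2-1)P/|x|\quad\text{satisfies}\quad\|F-f\|_2\le\epsilon/8.$$

Fix $l\ge\max(1,\deg P)$. Choose $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,l+1$. Put $\varphi_r(t)=\varphi(t/r)/r$. The moments of $\varphi_1-\varphi_{1/2}$ of orders $0,\dots,l+1$ vanish, so this function equals $G^{(l+2)}$ for some $G\in C_c^\infty(-1,1)$. Define
$$r_j=2^{-j}h,\qquad U(t)=\sum_{j=0}^{J-1}r_jG^{(l)}(t/r_j).$$
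Then $U$ is supported in $[-h,h]$ and $U''=\varphi_h-\varphi_{\eta h}$. In particular, $|U|+|U'|\le C$.

Let $k=\lceil H/h\rceil$, with $H\ge1$ to be chosen. Draw independent uniform unit vectors $\omega_1,\dots,\omega_k$, and set
$$v_0=\frac Pk\sum_{a=1}^kU(\omega_a\cdot x),\qquad F_r=\frac{(|x|^2-1)P}{k}\sum_{a=1}^k\varphi_r(\omega_a\cdot x),\qquad\Theta_r=\frac1{kr}\sum_{a=1}^k\mathbb I_{|\omega_a\cdot x|\le2r}.$$
The product rule gives
$$|\mathcal Av_0-F_h+F_{\eta h}|\le Ch\Theta_h.\tag{3.2}$$
By (2.1), $\mathbb E\Theta_r(x)\le C/(|x|+r)$. Since $\operatorname{Var}\Theta_r\le\mathbb E\Theta_r/(kr)$ and $d\ge2$, for $r\le1/2$ we obtain
$$\mathbb E\|\Theta_r\|_2^2\le C\Big(\log\frac1r+\frac1{kr}\Big).\tag{3.3}$$
Similarly, $|P(x)|\le C|x|$ gives
$$|\mathbb EF_r(x)|\le C,\qquad\operatorname{Var}F_r(x)\le C/(kr).\tag{3.4}$$
These constants do not depend on $H$. Fix $H$ so that $\operatorname{Var}F_h\le(\epsilon/8)^2$.

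As $h\to0$, we have $\mathbb EF_h(x)\to F(x)$ for $x\ne0$, and hence in $L^2(\mu)$ by dominated convergence. The function $F_{\eta h}$ is supported in
$$E=\bigcup_{a=1}^k\{x\in\Gamma:|\omega_a\cdot x|\le\eta h\}.$$
By (2.1) and (3.4), $\mu(E)\le C\eta$ and $\mathbb E\|F_{\eta h}\|_2^2\le C/\eta$.

*Step 2: conversion to a network.* Put
$$\vartheta=\rho^{-\varsigma/l},\qquad L=\lceil l/\varsigma\rceil,\qquad n=\lceil\eta^{-1/4}\rho^{3\varsigma/4}\rceil.$$
Expand $P$ in powers $(u\cdot x)^i$ with $i\le l$. For $r\le1/2$,
$$(u\cdot x)^iG^{(l)}(\omega\cdot x/r)=\partial_t^i\Phi(0,x),\qquad\Phi(t,x):=G^{(l-i)}\big((\omega/r+tu)\cdot x\big).$$
For $|t|\le1$, each $t$-derivative of $\mathcal A\Phi$ is $O(r^{-2})$ on $\Gamma$ and vanishes unless $|\omega\cdot x|\le2r$.

Replace $\partial_t^i$ by the finite difference formula of order $L$ on the nodes $0,\vartheta,\dots,(i+L-1)\vartheta$. Then replace $G^{(l-i)}$ by $\mathcal S_nG^{(l-i)}$. For small $h$, the nodes lie in $[0,1]$ and the splines are supported in $[-1,1]$. By (3.1), we obtain a network $V_{\omega,r}$ of size $O(n)$ and budget $O(\vartheta^{-l})$ such that
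$$\big|\mathcal A[V_{\omega,r}-PG^{(l)}(\omega\cdot x/r)]\big|\le Cr^{-2}(\vartheta^L+\vartheta^{-l}n^{-2})\,\mathbb I_{|\omega\cdot x|\le2r}.$$
This network is $C\vartheta^{-l}r^{-3}$-bounded, because $1/(2r)\le|\omega/r+tu|\le2/r$.

Let $v=k^{-1}\sum_a\sum_{j<J}r_jV_{\omega_a,r_j}$. It is $C\rho^3$-bounded and has size $O(kJn)$ and budget $O(h\vartheta^{-l})$, as required. Moreover,
$$|\mathcal A(v-v_0)|\le C\big(\rho^{-1}+\eta^{1/2}\rho^{-\varsigma/2}\big)\sum_{j<J}\Theta_{r_j}.$$
By (3.3), $\big(\mathbb E\|\sum_j\Theta_{r_j}\|_2^2\big)^{1/2}\le C\eta^{-1/2}\sqrt{\log\rho}$. Since $\rho\ge\max(1/h,1/\eta)$, it follows that $\mathbb E\|\mathcal A(v-v_0)\|_2^2\to0$ as $h\to0$, uniformly in $\eta$.

Together with (3.2) and (3.3), this gives $\mathbb E\|e_v+F_{\eta h}\|_2^2\le\epsilon^2/4$ for small $h$. By Markov's inequality, some choice of directions satisfies both $\|e_v+F_{\eta h}\|_2\le\epsilon$ and $\|F_{\eta h}\|_2^2\le C/\eta$. ∎

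Samples that fall in $E$ can be corrected with five neurons each.

**Lemma 3.2.** *For each $A\ge1$ there is $A'$ such that, for large $N$, the following holds with probability $1-O(1/N)$ over $X$. Let $y_1,\dots,y_N\in[-N^A,N^A]$, with at most $M$ of them nonzero. Then some $N^{A'}$-bounded $v\in\mathcal N(5M,N^{-A})$ satisfies $\|\mathcal Av\|_2\le1$ and $\mathcal Av(x_n)=y_n$ for all $n$.*

*Proof.* Let $\tau=N^{-2A-7}$. Choose a unit vector $\omega_n\perp x_n$ that depends measurably on $x_n$ alone. With probability $1-O(1/N)$, every $n$ satisfies $1-|x_n|^2\ge N^{-2}$ and, by (2.1), the slab $|\omega_n\cdot x|\le2\tau$ contains no other sample.

The function $S_n=S(\omega_n\cdot x/\tau)$ is supported in this slab. It has size five and budget $O(1)$, and
$$|\mathcal AS_n|\le C\tau^{-2},\qquad\mathcal AS_n(x_n)=3(1-|x_n|^2)\tau^{-2}+2d\ge N^{-2}\tau^{-2}.$$
Take $v=\sum_ny_nS_n/\mathcal AS_n(x_n)$. Its budget is at most $CN^{A+3}\tau^2$, it is $CN^{A+2}/\tau$-bounded, and $\|\mathcal Av\|_2\le CN^{A+3}\tau^{1/2}$. ∎

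### 3.2 Distance between the learner and the source

We build a linear functional that detects $f$ but almost annihilates the neurons.

**Lemma 3.3.** *Let $f$ be generic. There are $c_0>0$ and a finite family of functions $\chi\in C_c^\infty((-1,1)\setminus\{0\})$ satisfying*
$$\int\chi(r)\operatorname{sgn}(r)\,r^j\,dr=0\qquad(j=-2,\dots,3),\tag{3.5}$$
*with the following property. For every $Q\in\mathcal P_3$ with $|Q(0)|\le c_0$, some $\chi$ in the family and some unit vector $z_0$ satisfy*
$$\int\chi(r)(f-\mathcal AQ)(rz)\,dr\ge1\qquad\text{whenever }|z-z_0|\le c_0.\tag{3.6}$$

*Proof.* We use the fact that the integrals of a test function against finitely many linearly independent continuous functions can be prescribed freely.

Suppose that $f\notin\mathcal P_3$. If $f$ were cubic along every ray, it would equal its third Taylor polynomial at zero. So $r\mapsto f(rz_0)$ is not cubic on $(0,1)$ for some $z_0$. Being bounded, it lies outside the span of $r^{-2},\dots,r^3$. Choose $\chi\in C_c^\infty(0,1)$ that annihilates these powers and has $\int\chi(r)f(rz_0)\,dr=2$. This $\chi$ annihilates $r\mapsto\mathcal AQ(rz)$, and (3.6) follows by continuity.

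Otherwise $f=\mathcal AQ_f$ with $Q_f\in\mathcal P_3$ and $Q_f(0)\ne0$. Choose $\chi_0,\dots,\chi_3$ satisfying (3.5) and $\int\chi_jr^i\,dr=\delta_{ij}$ for $0\le i\le3$. Suppose $|Q(0)|\le|Q_f(0)|/2$. Since $\mathcal A$ is invertible on $\mathcal P_3$, some homogeneous component $F_j$ of $f-\mathcal AQ$ has
$$M:=\max_{|z|=1}|F_j(z)|\ge c,$$
with $c$ independent of $Q$. We have $|\nabla F_j|\le CM$ on $|z|\le2$. So one of $\pm F_j$ is at least $c/2$ in a ball of fixed radius around a maximizer $z_0$. Finally, $\int\chi_j(r)(f-\mathcal AQ)(rz)\,dr=F_j(z)$, so the family $\{\pm2\chi_j/c\}$ works. ∎

Fix $r_0\in(0,1/4)$ such that all these $\chi$ are supported in $2r_0\le|r|\le1-2r_0$. Put
$$D=\{\xi\in\Gamma:|\xi_1|\ge r_0\},\qquad D'=\{\xi:|\xi|\le1-r_0,\ |\xi_1|\ge2r_0\}.$$
Fix a smooth probability density $\varphi_0$ on $\mathbb R^{d-1}$ supported in $|y|\le r_0$. For a given $\chi$, define
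$$\Lambda(g)=\iint\chi(r)\varphi_0(y)\,g(r,ry)\,dy\,dr=\int\Xi g\,d\xi.$$
Here $\Xi(r,Y)=\chi(r)|r|^{1-d}\varphi_0(Y/r)$ is smooth and supported in $D'$.

**Lemma 3.4.** *For $q\in\mathcal P_3$, $|\nu|=1$ and $t\in\mathbb R$,*
$$\big|\Lambda\big(q\operatorname{sgn}(\nu\cdot\xi-t)\big)\big|\le C\|q\|_\infty|t|^3.$$

*Proof.* The value of $\Lambda$ is $I(t)=\int(\Xi q)(\xi+t\nu)\operatorname{sgn}(\nu\cdot\xi)\,d\xi$, so $|I'''|\le C\|q\|_\infty$. It remains to show that $I^{(k)}(0)=0$ for $k\le2$. We may take $q$ homogeneous of degree $j\le3$. Then
$$I(t)=\int\chi(r)\operatorname{sgn}(r)r^jJ(t/r)\,dr,\qquad J(s)=\int\varphi_0(y)q(1,y)\operatorname{sgn}\big(\nu\cdot(1,y)-s\big)\,dy.$$
If $\nu$ is parallel to the first axis, $J$ is constant near zero. Otherwise $J$ is smooth. In both cases $I^{(k)}(0)=J^{(k)}(0)\int\chi\operatorname{sgn}(r)r^{j-k}\,dr=0$ by (3.5). ∎

Now consider functions of the form
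$$g=q_0+\sum_{i=1}^nq_i\operatorname{sgn}\ell_i,\qquad q_i\in\mathcal P_3,\quad\ell_i(\xi)=\nu_i\cdot\xi-t_i,\quad|\nu_i|=1,\quad|t_i|\le1,\tag{3.7}$$
with $n\ge1$. An *inward modification* of $g$ keeps every $q_i$ and replaces each $(\nu_i,t_i)$ by a pair $(\tilde\nu_i,\tilde t_i)$ with $|\tilde\nu_i|=1$ and $|\tilde t_i|\le|t_i|$.

The next lemma removes very thin spikes by such a modification, with no assumption on the size of the $q_i$. Its proof, in Appendix A, groups nearby hyperplanes at several scales. Chen et al. (2023) use a related grouping of neurons to learn ReLU networks.

**Lemma 3.5.** *For each $C_0$ there is $C$ with the following property. Let $g$ have the form (3.7), let $K\ge Cn^3$, and suppose $\int_D\min(g^2,K)\,d\xi\le C_0$. Then there are an inward modification $\tilde g$ and a set $E\subset D'$ such that $\tilde g=g$ and $g^2\le K$ on $D'\setminus E$, and*
$$|E|\le Cn^3/K,\qquad\sup_{D'}|\tilde g|\le Cn^{10}\sqrt K.$$

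**Theorem 3.6.** *Let $f$ be generic. There are $B_0,c,C>0$ such that every $v\in\mathcal N(m,B)$ with $0<B\le B_0$ satisfies:*

*(a) $\|e_v\|_1\ge c$;*

*(b) $\int\min(e_v^2,K)\,d\mu\ge c$ for $K=C(1+mB)^{26}$.*

*Proof.* By continuity, we may assume that all hidden weights are nonzero. Write $v=\sum_ic_i\sigma(y_i)$ with $y_i=\omega_i\cdot x-s_i$. Put $B_i=|c_i||s_i|^3$ and $p_i=\frac12c_i\mathcal A[y_i^3]$. By (2.2),
$$\mathcal Av=\mathcal AQ+\sum_ip_i\operatorname{sgn}y_i,\qquad Q=\frac12\sum_ic_iy_i^3,\qquad|p_i|\le C|c_i|(|y_i|+|y_i|^3)\ \text{ on }\Gamma.\tag{3.8}$$
Since $|Q(0)|\le B$, Lemma 3.3 provides $\chi$ and $z_0$ when $B_0\le c_0$.

*Step 1: restriction to a random thin tube.* Let $h=HB$, with $H$ to be chosen. Afterwards we take $B_0$ so small that $h\le\min(1,c_0/2)$. Let $O$ be a uniformly random orthogonal matrix with first column $z$, and put
$$T=O\operatorname{diag}(1,h,\dots,h).$$
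For $\xi\in D$, the point $T\xi$ is uniform on a sphere with radius in $[r_0,1]$. The derivative of that radius in $\xi_1$ has modulus at least $r_0$. Hence every measurable $G\ge0$ satisfies
$$\mathbb E\int_DG(T\xi)\,d\xi\le C\int G\,d\mu.\tag{3.9}$$
We will also use that $|\omega_i\cdot T\xi-\xi_1\,\omega_i\cdot z|\le h$ on $\Gamma$.

*Step 2: hyperplanes far from the origin.* Put $s_i'=s_i$ if $|s_i|<h$, and $s_i'=0$ otherwise. Let
$$R_i=p_i\big(\operatorname{sgn}y_i-\operatorname{sgn}(\omega_i\cdot x-s_i')\big).$$
This is zero if $|s_i|<h$, so suppose $|s_i|\ge h$. Then $R_i$ vanishes unless $|\omega_i\cdot x|\le|s_i|$, and (3.8) gives $|R_i|\le CB_i(s_i^{-2}+1)$. Moreover, $R_i\circ T$ vanishes on $D$ unless $|\omega_i\cdot z|\le2|s_i|/r_0$. That event has probability at most $C\min(|s_i|,1)$. Thus
$$\mathbb E\sup_D|R_i\circ T|\le CB_i/h.$$

*Step 3: hyperplanes that may cross the tube.* Call $i$ *active* if $|\omega_i\cdot z|\le2h/r_0$. This has probability at most $Ch$. For inactive $i$, we have $\operatorname{sgn}(\omega_i\cdot T\xi-s_i')=\pm\operatorname{sgn}\xi_1$ throughout $D$. The inactive terms therefore combine into a single term of (3.7) with $t=0$.

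For active $i$, put
$$q_i=-p_i\circ T,\qquad(\nu_i,t_i)=(T^\top\omega_i,s_i')/|T^\top\omega_i|.$$
Then $|t_i|\le|s_i'|/h\le1$. If $s_i'\ne0$, then $|y_i\circ T|\le Ch$ on $\Gamma$, and hence $\|q_i\|_\infty|t_i|^3\le CB_i/h^2$.

With $q_0=-\mathcal AQ\circ T$, we have obtained on $D$ the decomposition
$$-e_v\circ T=R+g,\qquad R=f\circ T-\sum_iR_i\circ T,$$
where $g$ has the form (3.7) and $\mathbb En\le1+Cmh$. The quantity
$$Z=\sum_i\sup_D|R_i\circ T|+\sum_{i\text{ active}}\|q_i\|_\infty|t_i|^3$$
satisfies $\mathbb EZ\le CB/h=C/H$, with $C$ independent of $H$.

*Step 4: testing.* The event $|z-z_0|\le c_0/2$ has a fixed positive probability. On it, (3.6) gives $\Lambda((f-\mathcal AQ)\circ T)\ge1$. By Lemma 3.4, every inward modification $\tilde g$ then satisfies $\Lambda(R+\tilde g)\ge1-CZ$.

Fix $H$ large and apply Markov's inequality to $Z$ and $n$. With probability at least a constant $c_1>0$,
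$$\sup_D|R|\le C,\qquad n\le C(1+mB),\qquad\Lambda(R+\tilde g)\ge\tfrac12\ \text{ for every inward modification }\tilde g.\tag{3.10}$$
Taking $\tilde g=g$ gives $\int_D|e_v\circ T|\ge c$ on this event. Now (3.9) proves (a).

For (b), let $\epsilon=\int\min(e_v^2,K)\,d\mu$, and assume $\epsilon\le1$. By (3.9) and Markov's inequality, some $T$ satisfies both (3.10) and
$$\int_D\min\big((R+g)^2,K\big)\le C\epsilon.$$
Since $R$ is bounded, $\int_D\min(g^2,K)\le C$. So Lemma 3.5 applies if the constant in the definition of $K$ is large.

On $D'\setminus E$ we have $|R+g|\le2\sqrt K$, and therefore $(R+g)^2\le4\min((R+g)^2,K)$. Splitting $\Lambda$ over $D'\setminus E$ and $E$ gives
$$\tfrac12\le\Lambda(R+\tilde g)\le C\sqrt\epsilon+C|E|n^{10}\sqrt K\le C\sqrt\epsilon+Cn^{13}K^{-1/2}.$$
The last term is at most $1/4$ when the constant in $K$ is large. Hence $\epsilon\ge c$. ∎

### 3.3 Main result of optimization

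**Theorem 3.7.** *(i) Let $\kappa>1$ and let $f$ be generic. There are $\epsilon_0,m_0,C>0$ such that, if $m\ge m_0$ and*
$$\frac N{\log N}\ge C\,m^{1+26\max(2-\kappa,\,0)},$$
*then $\inf_W\mathcal L_X(W)\ge\epsilon_0$ with probability at least $1-N^{-m}$.*

*(ii) Let $f\in C(\Gamma)$ and $\epsilon,\delta\in(0,1)$. There is $C$ such that, for large $N$ and $m\le N^2$, with probability at least $1-\delta$ some $W$ satisfies $\mathcal L_X(W)\le\epsilon$, in each of these cases:*

*(a) $\kappa<1$ and $m\ge(\log N)^C$;*

*(b) $1<\kappa<2$ and $m\ge N^\theta$, for a fixed $\theta>1/(9-4\kappa)$;*

*(c) $\kappa>1$ and $m\ge CN\log N$.*

*Proof.* (i) Choose $m_0$ with $m_0^{1-\kappa}\le B_0$. Integrating (2.4) against $2t\,dt$ over $[0,\sqrt K]$ gives
$$\int\min(e_v^2,K)\,d\mu\le2\mathcal L_X(v)+K\Delta_N.$$
By (2.3), Theorem 3.6(b) applies with $B=m^{1-\kappa}$, so the left side is at least $c$. The assumption on $N$ gives $K\Delta_N\le c/2$.

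(ii)(a) Approximate $f$ uniformly by $\mathcal AQ$ for a polynomial $Q$. Expand $Q$ in powers $(u\cdot x)^i$, and apply (3.1) to functions in $C_c^\infty(-2,2)$ that equal $t^i$ on $[-1,1]$. This gives a fixed network $v_f$ with $\|e_{v_f}\|_\infty\le\sqrt\epsilon/2$. For a fixed unit vector $\omega$, put
$$v=v_f+(\gamma-v_f(0))\,S(N^2\omega\cdot x).$$
Then $v(0)=\gamma$. With probability $1-O(1/N)$, no sample lies in the support of the added term.

Since $\mathbb E\gamma^2\le m^{1-2\kappa}$, the budget of $v$ is at most $C(1+m^{1/2-\kappa})$ with probability at least $1-\delta/2$. Its size is bounded and its coefficients are polynomially bounded in $N$. Lemma 2.4 therefore applies once $m^{\min(1-\kappa,1/2)}\ge C\log N$.

(c) Apply Lemma 3.2 with $A\ge2\kappa$ and $y_n=f(x_n)$. This gives an interpolating network in $\mathcal N(5N,m^{-\kappa})$. Now apply Lemma 2.4 and (2.5).

(b) We may assume $\theta\le1$ and, by (c), $m\le CN\log N$. Put
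$$\lambda=\frac{9-4\kappa-1/\theta}{12}>0,\qquad h=m^{1-\kappa-\lambda},\qquad\varsigma=\frac\lambda{12}.$$
Choose a dyadic $\eta$ between $c_2m/(N\log N)$ and twice that number, where $c_2$ is a small constant. For large $N$,
$$\eta^{-1/4}\le Cm^{2-\kappa-3\lambda}\log m,\qquad\rho\le m^6.$$
Apply Theorem 3.1 with accuracy $\sqrt{\epsilon\delta}/4$. It gives a set $E$ and a network $v$, both independent of $X$. The size of $v$ is $O(m^{1-\lambda})$ and its budget is $O(m^{1-\kappa-\lambda/2})$.

By Markov's inequality, with probability at least $1-\delta/2$ the samples outside $E$ contribute at most $\epsilon/4$ to $\mathcal L_X(v)$, and at most $Cc_2m/\log N$ samples lie in $E$. Use Lemma 3.2, with $A$ large, to cancel the residual at the samples in $E$.

For large $N$, all coefficients are bounded by a power of $N$ whose exponent does not depend on $c_2$. For small $c_2$, the corrected network thus satisfies the hypotheses of Lemma 2.4. Estimate (2.5) completes the proof. ∎

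**Remark 3.1.** No source in $\mathcal E$ can be included in (i). Let $f=\mathcal AQ$ with $Q\in\mathcal P_3$ and $Q(0)=0$. We have $t^3=\sigma(t)-\sigma(-t)$ and
$$6st^2=(t+s)^3-(t-s)^3-2s^3,\qquad6s^2t=(t+s)^3+(t-s)^3-2t^3.$$
Hence $Q=v-v(0)$ for an $O(s^{-2})$-bounded network $v$ of bounded size and budget $O(s)$. Take $s=m^{-\kappa}$ and use Lemma 2.4 with its parameter $N$ equal to $m$. For large $m$, with probability at least $1-1/m$, some $W$ has $\|\psi-f\|_\infty\le Cm^{1-\kappa}+1/m$. Both losses are then small for every sample.

## 4 Generalization Analysis

We now determine how large the expected loss must be when the training loss is small.

**Theorem 4.1.** *Let $\kappa>1$, let $f$ be generic, and let $m\ge m_0$. There is $c>0$ such that $\mathcal L_\mu(W)\ge c$ for all $W$. Moreover, with probability at least $1-N^{-m}$, all $W$ satisfy*
$$\mathcal L_X(W)+\frac{m\log N}N\,\mathcal L_\mu(W)\ge c\tag{4.1}$$
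*and*
$$\sqrt{\mathcal L_X(W)}+\frac{m\log N}N\,\|\psi(\cdot;W)-f\|_\infty\ge c.\tag{4.2}$$

*Proof.* Let $e=\psi(\cdot;W)-f$. By (2.3) and Theorem 3.6(a), $\|e\|_2\ge\|e\|_1\ge c$, which proves the first claim.

Integrate (2.4) over $0\le t\le t_0$ and use the Cauchy–Schwarz inequality on the sample. This gives
$$c\le\int_0^\infty\mu\{|e|>t\}\,dt\le2\sqrt{\mathcal L_X(W)}+t_0\Delta_N+\int_{t_0}^\infty\mu\{|e|>t\}\,dt.$$
The choice $t_0=\|e\|_\infty$ gives (4.2). By Chebyshev's inequality, the last integral is at most $\mathcal L_\mu(W)/t_0$. The choice $t_0=(\mathcal L_\mu(W)/\Delta_N)^{1/2}$ therefore gives
$$c\le2\sqrt{\mathcal L_X(W)}+2\sqrt{\Delta_N\mathcal L_\mu(W)},$$
which implies (4.1). ∎

The construction of Section 3 matches this bound.

**Theorem 4.2.** *Let $f$ be generic, let $\epsilon>0$ be sufficiently small, and let $\delta\in(0,1)$. In cases (b) and (c) of Theorem 3.7(ii), for large $N$ and with probability at least $1-2\delta$,*
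$$c\Big(1+\frac N{m\log N}\Big)\le\inf\{\mathcal L_\mu(W):\mathcal L_X(W)\le\epsilon\}\le C\Big(1+\frac{N\log N}m\Big).$$

*Proof.* The lower bound follows from Theorem 4.1. For the upper bound, take the weights constructed in Theorem 3.7(ii). The correction from Lemma 3.2 and the error in (2.5) have bounded $L^2$ norm, which settles (c). In (b), the only further term has squared norm at most $C/\eta\le CN\log N/m$, by Theorem 3.1. ∎

Since Theorem 4.1 is uniform in $W$, it applies to every iterate of any algorithm. Its first claim and (4.2) give the following.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, let $W^{(t)}$ be the iterates of SGD with any learning rates. Then $\mathcal L_\mu(W^{(t)})\ge c$ for all $t$. Suppose also that $N/\log N\ge C(1+R)m$. Then, with probability at least $1-N^{-m}$, every iterate with $\|\psi(\cdot;W^{(t)})\|_\infty\le R$ has $\mathcal L_X(W^{(t)})\ge c$.*

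All our lower bounds use only the size and the budget of the network. They remain valid when the $a_i$ and $b_i$ are also trained, as long as $\sum_i|a_i||b_i|^3\le m^{1-\kappa}$.

## 5 An Example

Zeng and Gu test the case $d=3$, $f=|x|^2$ and $(\alpha,\beta)=(0,1/2)$. Here $\kappa=3/2$ and $f=\mathcal A[(|x|^2+1)/20]$, so $f$ is generic.

By Theorem 3.7, a small training loss at widths $m\ge m_0$ requires $m=\Omega((N/\log N)^{1/14})$. It can be achieved with $m=\lceil N^\theta\rceil$ for any $\theta\in(1/3,1]$. By Theorem 4.2, the best expected loss among the networks that achieve it is $N^{1-\theta+o(1)}$. If the learner stays bounded, Corollary 4.3 requires $m=\Omega(N/\log N)$.

The constant lower bound on the expected loss is explicit in this example. Green's formula at the origin gives
$$\gamma-\frac1{20}=\frac13\int\Big(\frac1{|x|}-1\Big)(\psi-f)\,d\mu.$$
Since $\||x|^{-1}-1\|_2=1$ and $|\gamma|\le m^{-1/2}$, we get $\mathcal L_\mu(W)\ge9(1/20-m^{-1/2})^2$ for $m\ge400$. At $m=10^4$ this is $1.44\times10^{-2}$.

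The Monte Carlo estimates in their Table 1 at that width range from $1.24\times10^{-3}$ to $5.53\times10^{-3}$. They therefore cannot be the true expected losses of the model as specified. We have run no experiments and do not know the cause of the discrepancy.

## 6 Conclusion

For $\alpha+3\beta>1$, smoothness of the source does not remove the need for over-parametrization. Apart from an explicit space of cubic sources, a small training loss requires polynomial width and forces an expected loss of at least about $N/m$. The growth of the required width changes at $\kappa=1$ and again at $\kappa=2$.

We have not determined the exact width exponent for $1<\kappa<2$. The constant 26 comes from crude estimates in Lemma 3.5, and we do not know whether the exponent $1/(9-4\kappa)$ of the construction is optimal. We also leave the case $\kappa=1$ open. Finally, the upper bounds show that suitable weights exist. These weights are polynomially large, and we do not claim that SGD finds them.

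## A Technical Proofs for Lemmas

### A.1 Proof of Lemma 2.3

We use two published results.

- Any $n$ polynomials of degree at most $j\ge1$ in $k$ real variables have at most $(8ejn)^k$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995).
- Let a class of sets cut out at most $\Pi$ subsets of any $2N$ points, and let $\mu_N$ be the empirical measure. With probability at least $1-\delta$, every set $U$ of the class satisfies $\mu(U)-\mu_N(U)\le2\sqrt{\mu(U)\log(4\Pi/\delta)/N}$ (Boucheron et al., 2005, Theorem 5.1).

The second result implies $\mu(U)\le2\mu_N(U)+4\log(4\Pi/\delta)/N$.

Consider the sets $\{e_v^2>t^2\}$, and fix $2N$ points. Each neuron has at most $(CN)^{d+1}$ activation patterns on them. Once all patterns are fixed, the values of $e_v^2-t^2$ are polynomials of degree at most eight in $m(d+2)+1$ variables. Hence $\log\Pi\le Cm\log N$. Take $\delta=N^{-m}$. ∎

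### A.2 Proof of Lemma 2.4

If $v$ has no terms, take $W=0$. Otherwise the size condition gives $m\ge C_A\log N$. Let $\vartheta=N^{-A'}$, with $A'$ large in terms of $A$, $d$ and $\kappa$.

Replace every $s_j$ with $|s_j|<\vartheta$ by $\vartheta$. This changes $v$ by at most $CmN^A\vartheta$ in $C^2(\Gamma)$ and increases its budget by at most $m^{-\kappa}$. Next, split the $j$th term into $\lceil4m^\kappa|c_j||s_j|^3\rceil$ equal parts. There are now at most $9m/(C_A\log N)$ terms, each with $m^\kappa|c_j||s_j|^3\le1/4$.

Put $u_i=(m^\beta|b_i|)^3$ and $Y_i=m^\kappa a_i|b_i|^3$. Given $b_i$, the variable $Y_i$ is uniform on $[-u_i,u_i]$. Call $i$ *usable* if $u_i\ge1/2$ and $|Y_i|\le1/2$. This event has a fixed positive probability. Given the set of usable indices and the signs of the biases, the usable $2Y_i$ are independent and uniform on $[-1,1]$.

Divide the neurons into blocks of length $\lceil C'\log N\rceil$, with $C'$ large. By Chernoff's bound, Lemma 2.2 and a union bound, the following holds with probability at least $1-1/N$. In every block and for either sign of the bias, the subset sums of the corresponding $Y_i$ approximate every number in $[-1/4,1/4]$ within $\vartheta^4$.

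For large $C_A$, each term $j$ can be given its own block. In that block, choose indices with $b_is_j<0$ whose $Y_i$ sum to within $\vartheta^4$ of $m^\kappa c_j|s_j|^3$. For these indices set $w_i=|b_i|\omega_j/|s_j|$. Their neurons sum to
$$c_j'\sigma(\omega_j\cdot x-s_j),\qquad|c_j'-c_j|\le m^{-\kappa}\vartheta^4|s_j|^{-3}\le\vartheta.$$
Set all other $w_i=0$, so that the remaining neurons are constant. Then $\tilde\phi-\tilde\phi(0)$ is within $CmN^A\vartheta$ of $v-v(0)$ in $C^2(\Gamma)$. Since $\tilde\phi(0)=\gamma$, the claim follows for large $A'$. ∎

### A.3 Proof of Lemma 3.5

*Step 1: clusters.* Put $w_*=r_0/100$ and $\operatorname{dist}(i,j)=\min_\pm\|\ell_i\pm\ell_j\|_\infty$. For $0<w\le w_*$, join $i$ and $j$ when $\operatorname{dist}(i,j)\le w/n$. Call the connected components *$w$-clusters*. A $w$-cluster $I$ has diameter at most $|I|w/n\le w$.

Replacing $(q_i,\ell_i)$ by $(-q_i,-\ell_i)$ changes neither $g$ nor its set of inward modifications. We may therefore assume that $\operatorname{dist}(i,j)=\|\ell_i-\ell_j\|_\infty$ within each $w_*$-cluster.

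For a cluster $I$, let $\ell_I$ be one of its $\ell_i$ with the least $|t_i|$, and let $q_I=\sum_{i\in I}q_i$. Summing over the $w$-clusters, we obtain an inward modification
$$g_w=q_0+\sum_Iq_I\operatorname{sgn}\ell_I.$$

*Step 2: the jump across a cluster.* Let $w_0=C_1n^3/K$, with $C_1$ to be chosen. We claim that for $w_0\le w\le w_*$ and every $w$-cluster $I$,
$$|q_I(\xi_0)|\le C|I|n^{21/2}w^{-1/2}\qquad\text{if }\xi_0\in D'\text{ and }|\ell_I(\xi_0)|\le2w.\tag{A.1}$$

Let $\nu=\nabla\ell_I$. Let $V$ be the disc of radius $r_0/2$ in $\{\ell_I=0\}$ centred at the projection of $\xi_0$. The cylinder
$$\mathcal Z=\{\zeta+s\nu:\ \zeta\in V,\ |s|\le3w\}$$
contains $\xi_0$ and lies in $D$. For $i\in I$, the function $\ell_i$ increases along each of its segments. It vanishes at a single point $z_i(\zeta)=\zeta+s_i(\zeta)\nu$, which is affine in $\zeta$ and has $|s_i(\zeta)|\le w$.

Fix $i\in I$ and $j\notin I$, and put $M=\sup_V|\ell_j\circ z_i|$. Write $\ell_j=\theta\ell_i+\ell'$ with $\theta=\nu_i\cdot\nu_j$. Then $\ell'$ is constant in the direction $\nu_i$ and equals $\ell_j$ on $\{\ell_i=0\}$. The set $z_i(V)$ contains a disc of radius $r_0/2$ in that hyperplane. Hence
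$$\|\ell'\|_\infty\le CM,\qquad1-|\theta|\le|\nabla\ell'|\le CM.$$
It follows that $w/n<\operatorname{dist}(i,j)\le CM$.

By Lemma 2.1 in degree one, the proportion of $\zeta\in V$ with $|\ell_j(z_i(\zeta))|\le\tau$ is at most $C\tau n/w$. Take $\tau=c_3w/n^3$ with $c_3$ small. A union bound over the pairs $(i,j)$, Fubini's theorem and Markov's inequality show that at least half of the points $\zeta$ satisfy both
$$|\ell_j(z_i(\zeta))|>\tau\quad(i\in I,\ j\notin I),\qquad\int_{-3w}^{3w}\min\big(g(\zeta+s\nu)^2,K\big)\,ds\le C_2.$$
The constants $c_3$ and $C_2$ do not depend on $C_1$. Take $C_1=2C_2/c_3$, so that $K\ge2C_2/\tau$.

Fix such a $\zeta$, and let $[u,u']$ be a component of $\bigcup_{i\in I}[s_i-\tau,s_i+\tau]$. No $\ell_j$ with $j\notin I$ vanishes on it. On the end intervals $(u,u+\tau)$ and $(u'-\tau,u')$, the function $g$ therefore equals cubic polynomials $p_-$ and $p_+$ in $s$, and
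$$p_+-p_-=2\sum_{i\in I:\ s_i\in[u,u']}q_i.$$
On at least half of each end interval, $g^2\le2C_2/\tau$. Lemma 2.1 gives $|p_\pm|\le C(w/\tau)^3\tau^{-1/2}$ on $[-3w,3w]$.

Summing over the components, we find that $|q_I|\le C|I|n^{21/2}w^{-1/2}$ on at least half of $\mathcal Z$. One more application of Lemma 2.1 proves (A.1).

*Step 3: summing over scales.* Since $K\ge Cn^3$ with $C$ large, we have $w_0\le w_*$. Take $\tilde g=g_{w_0}$ and
$$E=D'\cap\Big(\{g^2>K\}\cup\bigcup_I\{|\ell_I|\le|I|w_0/n\}\Big),$$
where $I$ ranges over the $w_0$-clusters. Then $|E|\le Cn^3/K$, and on $D'\setminus E$ we have $\tilde g=g$ and $g^2\le K$. It remains to bound $\tilde g$.

Let $w_k=2^kw_0$, and stop at the value $\bar w\in(w_*/2,w_*]$. Each $w_k$-cluster $I$ lies in a $w_{k+1}$-cluster $I'$, and
$$g_{w_k}-g_{w_{k+1}}=\sum_Iq_I(\operatorname{sgn}\ell_I-\operatorname{sgn}\ell_{I'}).$$
A term of this sum vanishes unless $|\ell_I|\le2w_k$. By (A.1),
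$$\sup_{D'}|\tilde g-g_{\bar w}|\le Cn^{23/2}\sum_kw_k^{-1/2}\le Cn^{10}\sqrt K.$$

The set $D'$ is a union of two convex bodies. Each of its points therefore lies in a convex set $U\subset D'$ of diameter at most $\bar w$ and volume at least $c$. If a $\bar w$-cluster $I$ has $\ell_I$ vanishing somewhere in $U$, then its term in $g_{\bar w}$ is bounded on $U$ by (A.1). The remaining terms sum to a polynomial $p\in\mathcal P_3$ on $U$. Thus $|\tilde g-p|\le Cn^{10}\sqrt K$ on $U$.

Finally, $|\tilde g|\le\sqrt K$ on $U\setminus E$, which is at least half of $U$. Lemma 2.1 gives $|p|\le Cn^{10}\sqrt K$ on $U$, and the same bound follows for $\tilde g$. ∎

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

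Bubeck, S. and Sellke, M. (2021). A universal law of robustness via isoperimetry. *NeurIPS*.

Chen, S., Dou, Z., Goel, S., Klivans, A. R. and Meka, R. (2023). Learning narrow one-hidden-layer ReLU networks. arXiv:2304.10524.

Doumèche, N., Biau, G. and Boyer, C. (2023). On the convergence of PINNs. arXiv:2305.01240.

Gao, Y., Gu, Y. and Ng, M. (2023). Gradient descent finds the global optima of two-layer physics-informed neural networks. *ICML*.

Ghosh, N. and Belkin, M. (2022). A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 131–148.

Holzmüller, D. and Steinwart, I. (2022). Training two-layer ReLU networks with gradient descent is inconsistent. *J. Mach. Learn. Res.* 23.

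Jin, B. and Wu, L. (2025). Convergence of stochastic gradient methods for wide two-layer physics-informed neural networks for the Poisson equation. arXiv:2508.21571.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 51–62.

Nießen, J. and Müller, J. (2025). Non-asymptotic analysis of projected gradient descent for physics-informed neural networks. arXiv:2505.07311.

Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H. and Papailiopoulos, D. (2020). Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. *NeurIPS*; arXiv:2006.07990.

Raissi, M., Perdikaris, P. and Karniadakis, G. E. (2019). Physics-informed neural networks. *J. Comput. Phys.* 378, 686–707.

Steinwart, I. (2019). A sober look at neural network initializations. arXiv:1903.11482.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

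Zeng, Z. and Gu, Y. (2025). Optimization and generalization analysis for two-layer physics-informed neural networks without over-parametrization. arXiv:2507.16380.
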